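\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\re}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spa}{span}

\title{The circumcentered-reflection method has polylogarithmic complexity under Slater's condition}
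\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the Circumcentered-Reflection Method (CRM) for a closed convex set $K$ and an affine manifold $U$. Suppose that $K\cap U$ contains a ball of $U$ whose center is at most $\kappa$ radii away from the starting point. We prove that CRM reaches a relative residual $\eps$ in $O(\log^\nu(1/\eps))$ iterations, where $\nu=\min\{\dim U,\lfloor\kappa^2\rfloor\}$. The constant depends on $\kappa$ alone, neither smoothness nor an error bound is required, and the exponent is optimal whenever $\kappa^2$ is not an integer. Under an error bound with constant $\omega$, CRM therefore halves the distance to the solution set in $O(\log^\nu(1/\omega))$ iterations, whereas alternating projections need $\Omega(\omega^{-2})$. For $m$ sets, Pierra's extrapolation turns the linear dependence of Cimmino's method on $m$ into a polylogarithmic one. We also settle the conjecture that CRM is superlinear whenever $U$ meets the interior of $K$: it holds for all problems with a given solution set if and only if that set has no two normals forming an obtuse angle at a common point.
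\end{abstract}

\section{Introduction}\label{s:intro}

Let $K\subset\re^n$ be a closed convex set and $U\subset\re^n$ an affine manifold. The problem considered here is to find a point of $S:=K\cap U$, which is assumed to be nonempty. Write $P_K,P_U$ for the orthogonal projections and $R_K,R_U$ for the associated reflections. The \emph{Method of Alternating Projections} (MAP) iterates $T=P_U\circ P_K$. The \emph{Circumcentered-Reflection Method} (CRM) of \cite{BBS18,BBS21} starts in $U$ and iterates the operator $C$ that sends $x$ to the circumcenter of $x$, $R_K(x)$ and $R_U(R_K(x))$. The two iterations have essentially the same cost.

Pierra's reformulation \cite{Pierra} puts the search for a common point of closed convex sets $K_1,\dots,K_m\subset\re^n$ in this form, with $K=K_1\times\dots\times K_m$ and $U$ the diagonal of $\re^{nm}$. MAP then becomes Cimmino's method, which averages the $m$ projections, and CRM becomes Pierra's extrapolated iteration
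\begin{equation}\label{e:pierra}
x\mapsto x+\frac{\sum_{i}\norm{P_{K_i}(x)-x}^2}{\norm{\sum_{i}(P_{K_i}(x)-x)}^2}\sum_{i=1}^m\bigl(P_{K_i}(x)-x\bigr).
\end{equation}
For general $K$ and $U$, the CRM step is the unrelaxed extrapolated step of \cite{BCK}.

In experiments these methods outperform MAP by large factors \cite{BBS21,CCCDH}, but the general theory accounts only for a constant factor. Arefidamghani, Behling, Bello-Cruz, Iusem and Santos \cite{ABBIS} assume the error bound $\dist(x,K)\ge\omega\dist(x,S)$ on $U$. They bound the asymptotic constant of CRM by $\sqrt{(1-\omega^2)/(1+\omega^2)}$ and that of MAP by $\sqrt{1-\omega^2}$. Both estimates allow a number of iterations of order $\omega^{-2}$ for halving the error. Without further hypotheses this order is correct for CRM, as the exact rate for subspaces in \cite{BCsub} shows. Yet \cite[Section 4]{ABBIS} exhibits smooth epigraphs on which CRM is linear where MAP is sublinear, or superlinear where MAP is linear. On this evidence its authors conjectured that CRM is superlinear under \emph{Slater's condition} $U\cap\inte K\ne\emptyset$.

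Later results in this direction concern modified methods. The centralized CRM is superlinear when the boundaries are differentiable \cite{BBIS} and quadratic when they are of class $\mathcal C^2$ \cite{BCquad}, and a perturbed circumcenter method terminates under a Slater condition \cite{PACA}. Earlier, Pang \cite{Pang} had obtained multistep superlinear convergence by storing supporting halfspaces.

For CRM itself, corners are an obstacle. Take $K=\{x\in\re^3\mid x_3\ge x_1/2+|x_2|\}$ and $U=\{x\mid x_3=0\}$. Slater's condition holds and $P_K(2,1,0)=(14,1,8)/9$. By Proposition~\ref{p:known} below, symmetry and homogeneity, CRM generates the linearly convergent sequence $x^k=(3/5)^k(2,(-1)^k,0)$. So the conjecture fails as stated, and one is left to ask what Slater's condition does give.

We show that it makes CRM almost insensitive to $\omega$, for every convex $K$. In Section~\ref{s:global} we suppose that $S$ contains a ball of $U$ whose center is at most $\kappa$ radii from $x^0$. We prove that CRM finds a point with $\dist(x^k,K)\le\eps\dist(x^0,S)$ within
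\[
\Gamma_\kappa\bigl(1+\ln(1/\eps)\bigr)^{\nu}\ \text{ iterations},\qquad \nu=\min\{\dim U,\lfloor\kappa^2\rfloor\},
\]
where $\Gamma_\kappa$ depends only on $\kappa$ (Theorem~\ref{t:main}). In particular, the count is bounded independently of $K$ and of the dimension. For fixed $\kappa$, the numbers of iterations needed to halve the distance to $S$ compare as follows.
\begin{center}
\begin{tabular}{lll}
 & MAP, from some start & CRM, from every start\\ \hline
best error bound constant $\omega$ & $\Omega(\omega^{-2})$ & $O(\log^\nu(1/\omega))$, and at most $4\kappa/\omega$\\
$m$ sets, product space & $\Omega(m)$ in general & $O(\log^\nu m)$, and at most $4\kappa^2\sqrt m$
\end{tabular}
\end{center}
The lower bound in the first row holds on every instance, so the separation is between the methods and not merely between two estimates.

In Section~\ref{s:local} we turn to the behavior near the limit $x^*$. If at most $\nu$ normals of $S$ at $x^*$ can have pairwise nonpositive inner products, the asymptotic constant of CRM is at most $1-c/\ln^{\nu-1}(6/\omega)$, with $c>0$ determined by the normal cone. If no two normals form an obtuse angle, CRM is superlinear. In Section~\ref{s:examples} we prove matching lower bounds for every solution set with $\nu\ge2$ pairwise obtuse normals at a point. This shows that our exponents are sharp and identifies exactly the solution sets for which the conjecture is true.

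Several ingredients have a history. The potential in Lemma~\ref{l:split} is modeled on Radzik's observation \cite{Radzik} that, in Newton's method for a convex function of one variable, the product of value and slope decays geometrically. Our use of it in higher dimension is different: it produces normals that are nearly orthogonal or obtuse to one another, and an interior ball leaves room for only a few of those. The finite length of a sequence that is Fej\'er monotone with respect to a ball is classical \cite[Section 5.1]{BC}. Angle conditions on normal cones appear in Goffin's study of the relaxation method \cite{Goffin}. G\"unt\"urk and Thao \cite{GT} found root-exponential decay laws, similar in form to Corollary~\ref{c:noEB}(i), for products of projections onto finitely many subspaces.

\section{Preliminaries}\label{s:prelim}

After a translation, $U$ is a linear subspace, of dimension $d\ge1$. Closed balls $B(x,\rho)$, gradients and normal cones are taken in $U$. We define the residual
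\[
f:U\to\re,\qquad f(x):=\dist(x,K).
\]
It is convex and $1$-Lipschitz, and it vanishes exactly on $S$. We use the error bound of \cite{ABBIS} on subsets $X\subset U$:
\begin{description}
\item[EB.] There is $\omega\in(0,1]$ such that $f(x)\ge\omega\dist(x,S)$ for all $x\in X$.
\end{description}
Slater's condition implies EB on every bounded $X$ \cite[Section 4]{BB93}.

\begin{definition}
Let $y^k\to y^*$ with $y^k\neq y^*$. The \emph{asymptotic constant} of $(y^k)$ is $\limsup_k\norm{y^k-y^*}^{1/k}$. The convergence is \emph{R-superlinear} if this constant is $0$, and \emph{Q-superlinear} if $\norm{y^{k+1}-y^*}/\norm{y^k-y^*}\to0$.
\end{definition}

\begin{proposition}\label{p:known}
For $x\in U\setminus K$, the point $C(x)$ is the projection of $x$ onto
\[
\{y\in U\mid\scal{x-P_K(x)}{y-P_K(x)}=0\}.
\]
For every $x^0\in U$, the sequence $x^{k+1}=C(x^k)$ converges to a point of $S$.
\end{proposition}
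\begin{proof}
These are Lemma 3 and Theorem 1 of \cite{BBS21}.
\end{proof}

From now on $(x^k)$ is a CRM sequence started in $U$, and $x^*$ is its limit. Put $f_k:=f(x^k)$ and $D_k:=\dist(x^k,S)$. If $f_k>0$, then $f$ is differentiable at $x^k$ with nonzero gradient, and we put
\[
a^k:=\frac{\nabla f(x^k)}{\norm{\nabla f(x^k)}},\qquad \delta_k:=\frac{f_k}{\norm{\nabla f(x^k)}}.
\]
The next proposition records that CRM is Polyak's method \cite{Polyak} applied to $f$.

\begin{proposition}\label{p:basic}
If $f_k>0$, then $x^{k+1}=x^k-\delta_ka^k$ and
\begin{equation}\label{e:key}
\scal{a^k}{y-x^{k+1}}\le\delta_k\,\frac{f(y)}{f_k}\qquad\text{for all }y\in U.
\end{equation}
The distance from $x^k$ to each point of $S$ is nonincreasing, and so is $D_k$. Moreover,
\begin{equation}\label{e:basic}
f_k\le\delta_k\le D_k,\qquad \sum_{j\ge k}\delta_j^2\le D_k^2,\qquad \norm{x^j-x^k}\le2D_k\quad(j\ge k).
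\end{equation}
In particular, $\norm{x^k-x^*}\le 2D_k$.
\end{proposition}
\begin{proof}
For $x\in U\setminus K$ we have $\nabla f(x)=(x-T(x))/f(x)$, so that
\[
\scal{x-P_K(x)}{y-P_K(x)}=f(x)\bigl[f(x)+\scal{\nabla f(x)}{y-x}\bigr]\qquad(y\in U).
\]
Proposition~\ref{p:known} now gives the formula for $x^{k+1}$, and \eqref{e:key} is the gradient inequality divided by $\norm{\nabla f(x^k)}$. For $y\in S$, \eqref{e:key} yields $\norm{x^{k+1}-y}^2\le\norm{x^k-y}^2-\delta_k^2$. The remaining claims follow by iterating this inequality with $y=P_S(x^k)$ and by using $\norm{\nabla f}\le1$.
\end{proof}

MAP, in contrast, moves slowly from every point with a small residual.

\begin{proposition}\label{p:map}
Let $z^0\in U\setminus S$ and $z^{k+1}=T(z^k)$. If $\dist(z^k,S)\le\frac12\dist(z^0,S)$, then $k\ge\dist^2(z^0,S)/(4f(z^0)^2)$.
\end{proposition}
\begin{proof}
By Pythagoras' theorem,
\[
f(z^j)^2=\norm{z^j-z^{j+1}}^2+\norm{z^{j+1}-P_K(z^j)}^2\ge\norm{z^j-z^{j+1}}^2+f(z^{j+1})^2.
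\]
Summing and applying the Cauchy--Schwarz inequality, we get $\norm{z^k-z^0}\le\sqrt k\,f(z^0)$. The left-hand side is at least $\frac12\dist(z^0,S)$.
\end{proof}

We also need a version, with a tolerance, of two classical facts about obtuse vectors.

\begin{lemma}\label{l:obtuse}
Let $\gamma>0$ and $0\le\sigma<\gamma^2$. Let $e,b_1,\dots,b_s$ be vectors of norm at most $1$ with $\scal{b_i}{e}\ge\gamma$ for all $i$ and $\scal{b_i}{b_j}\le\sigma$ for $i\ne j$. Then $b_1,\dots,b_s$ are linearly independent, and $s\le1/(\gamma^2-\sigma)$.
\end{lemma}
\begin{proof}
The bound follows from $s^2\gamma^2\le\norm{\sum_i b_i}^2\le s+s^2\sigma$. A nontrivial linear relation could be written as $w=\sum_{i\in I}\alpha_ib_i=\sum_{j\in J}\beta_jb_j$, with $I\cap J=\emptyset$ and positive coefficients. Pairing with $e$ shows that neither $I$ nor $J$ is empty. Then
\[
\gamma^2\sum_I\alpha_i\sum_J\beta_j\le\scal we^2\le\norm w^2\le\sigma\sum_I\alpha_i\sum_J\beta_j,
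\]
which is impossible.
\end{proof}

\section{Polylogarithmic complexity of CRM under an interior ball assumption}\label{s:global}

The assumption of this section involves only $S$ and the starting point.
\begin{description}
\item[IB.] There are $\bar x\in U$, $\rho>0$ and $\kappa\ge1$ such that $B(\bar x,\rho)\subset S$ and $\norm{x^0-\bar x}\le\kappa\rho$.
\end{description}
Slater's condition implies IB. The converse is false, since IB allows $U$ to be tangent to $K$ along a face. In that case EB may fail as well.

A \emph{block} is a finite set $I$ of consecutive indices $k$ with $f_k>0$. We write $I^\circ$ for $I$ without its first index, and $A(I):=\conv\{a^k\mid k\in I\}$. The next two results do not use IB. The first says that any block splits into logarithmically many pieces, in each of which the normals make almost no acute angle with some fixed average of earlier normals.

\begin{lemma}\label{l:split}
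Let $I$ be a block with first index $p$, and suppose that $f_k>\eps>0$ for all $k\in I$. Let $\sigma\in(0,1]$ and $L\ge1+\ln(D_p/\eps)$. Then $I$ can be partitioned into at most $30\sigma^{-2}L$ blocks $J$, for each of which there is $b\in A(I)$ with
\[
\scal{a^j}{b}\le\sigma\qquad\text{for all }j\in J^\circ.
\]
\end{lemma}
\begin{proof}
Write $\ell(k,j):=\delta_k+\dots+\delta_j$ and define
\[
\Psi_j:=\max_{p\le k\le j}\frac{\ell(k,j)}{f_k^2}\qquad(j\in I).
\]
This sequence is increasing. By \eqref{e:basic}, $\Psi_p\ge1/f_p\ge1/D_p$. Since $\delta_k\ge f_k>\eps$ on $I$, we also have $\Psi_j\le\eps^{-3}\sum_{k\in I}\delta_k^2\le D_p^2/\eps^3$.

Put $\theta:=\sigma^2/9$ and group the indices $j\in I$ according to the value of $\lfloor\log_{1+\theta}(D_p\Psi_j)\rfloor$. The groups are blocks. As $\ln(1+\theta)\ge\sigma^2/10$, their number is at most $1+30\sigma^{-2}\ln(D_p/\eps)\le30\sigma^{-2}L$.

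Let $J$ be a group and $i$ its first index. Choose $k$ attaining the maximum in $\Psi_i$, and set
\[
\ell:=\ell(k,i),\qquad b:=\frac{x^k-x^{i+1}}{\ell}=\frac1\ell\sum_{t=k}^i\delta_ta^t\in A(I).
\]
Take $j\in J^\circ$. Then $\Psi_j\le(1+\theta)\ell/f_k^2$. Applied to the terms with indices $k$ and $j$ in the maximum defining $\Psi_j$, this gives
\[
\ell(i+1,j)\le\theta\ell\qquad\text{and}\qquad\delta_j\frac{f_k^2}{f_j^2}\le(1+\theta)\ell.
\]
In particular $\delta_j\le\theta\ell$, so that $(\delta_jf_k/f_j)^2\le\theta(1+\theta)\ell^2\le4\theta\ell^2$. Now use \eqref{e:key} at the index $j$, with $y=x^k$:
\[
\ell\scal{a^j}{b}=\scal{a^j}{x^k-x^{j+1}}+\scal{a^j}{x^{j+1}-x^{i+1}}
\le\delta_j\frac{f_k}{f_j}+\ell(i+1,j)\le(2\sqrt\theta+\theta)\ell\le\sigma\ell.\qedhere
\]
\end{proof}

Call a finite list of vectors, repetitions allowed, a \emph{$\sigma$-family} if the inner product of any two entries is at most $\sigma$.

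\begin{proposition}\label{p:count}
In the setting of Lemma~\ref{l:split}, suppose that every $\sigma$-family in $A(I)$ has at most $\nu$ entries. Then $|I|\le2\,(30\sigma^{-2}L)^\nu$.
\end{proposition}
\begin{proof}
Put $\Lambda:=30\sigma^{-2}L$. We build a tree of blocks with root $I$. The children of a nonempty block are the sets $J^\circ$ supplied by Lemma~\ref{l:split}. Since $D_k$ is nonincreasing, the same $L$ serves for every block. Hence each block has at most $\Lambda$ children, and they cover all but at most $\Lambda$ of its indices.

Consider a branch $I=I_0\supset I_1\supset\dots\supset I_\nu$. For $1\le t\le\nu$, the lemma gives $b_t\in A(I_{t-1})$ with $\scal{a}{b_t}\le\sigma$ for all $a\in A(I_t)$. If $I_\nu$ contained an index $j$, then $b_1,\dots,b_\nu,a^j$ would be a $\sigma$-family in $A(I)$ with $\nu+1$ entries. So all blocks at depth $\nu$ are empty, and $|I|\le\Lambda+\dots+\Lambda^\nu\le2\Lambda^\nu$.
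\end{proof}

Let $N(\eps)$ be the first index $k$ with $\dist(x^k,K)\le\eps$. We can now prove the main result.

\begin{theorem}\label{t:main}
Assume IB, and let $0<\eps\le D_0$, $L:=1+\ln(D_0/\eps)$ and $\nu:=\min\{d,\lfloor\kappa^2\rfloor\}$. Then
\[
N(\eps)\le\min\Bigl\{\Gamma_\kappa L^\nu,\ \frac{2\kappa D_0}{\eps}\Bigr\},
\]
where $\Gamma_\kappa$ depends only on $\kappa$. We also have the explicit bound
\[
N(\eps)\le12\kappa^2\,(1080\,\kappa^4L)^{\min\{d,\,2\kappa^2\}}.
\]
These conclusions remain true if the inclusion $B(\bar x,\rho)\subset S$ in IB is weakened to $f\le\eps/2$ on $B(\bar x,\rho)$.
\end{theorem}
\begin{proof}
We work under the weaker hypothesis. For $k<N(\eps)$, inequality \eqref{e:key} with $y=\bar x+\rho a^k$ gives
\begin{equation}\label{e:margin}
\scal{a^k}{x^k-\bar x}\ge\rho+\delta_k/2.
\end{equation}
Hence $\norm{x^{k+1}-\bar x}^2\le\norm{x^k-\bar x}^2-2\rho\delta_k$. Summing, and using $\norm{x^q-x^0}\le2D_0$, we get for every integer $q\le N(\eps)$
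\begin{equation}\label{e:length}
\sum_{k<q}\delta_k\le\frac{\norm{x^0-\bar x}^2-\norm{x^q-\bar x}^2}{2\rho}\le\min\Bigl\{\frac{\kappa^2\rho}2,\ 2\kappa D_0\Bigr\}.
\end{equation}
Every term of the sum exceeds $\eps$, so $N(\eps)\le2\kappa D_0/\eps$.

Fix $\eta\in(0,1/3)$ and group the indices $k<N(\eps)$ according to $\lfloor(\delta_0+\dots+\delta_{k-1})/(\eta\rho)\rfloor$. By \eqref{e:length}, this yields at most $1+\kappa^2/(2\eta)\le\kappa^2/\eta$ blocks. Let $I$ be one of them, with first index $p$. Then $\norm{x^k-x^p}\le\eta\rho$ for $k\in I$. The vector $e:=(x^p-\bar x)/(\kappa\rho)$ has norm at most $1$, and \eqref{e:margin} shows that
\[
\scal{b}{e}\ge\gamma:=(1-\eta)/\kappa\qquad\text{for all }b\in A(I).
\]
Take $\sigma:=\eta/\kappa^2$, so that $\gamma^2-\sigma\ge(1-3\eta)/\kappa^2$. By Lemma~\ref{l:obtuse}, a $\sigma$-family in $A(I)$ has at most $\nu_\eta:=\min\{d,\lfloor\kappa^2/(1-3\eta)\rfloor\}$ entries. Proposition~\ref{p:count} gives
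\[
N(\eps)\le\frac{2\kappa^2}{\eta}\Bigl(\frac{30\kappa^4L}{\eta^2}\Bigr)^{\nu_\eta}.
\]
The choice $\eta=1/6$ yields the explicit bound. For the bound $\Gamma_\kappa L^\nu$, choose $\eta$, in terms of $\kappa$ only, so that $\kappa^2/(1-3\eta)<\lfloor\kappa^2\rfloor+1$. Then $\nu_\eta=\nu\le\kappa^2$.
\end{proof}

Under IB the iterates stay in $B(\bar x,\kappa\rho)$, so the theorem can be restarted at any of them with the same $\kappa$. We first apply it to compare CRM with MAP on one and the same instance.

\begin{corollary}\label{c:EB}
Suppose that $B(\bar x,\rho)\subset S$, that $X:=B(\bar x,\kappa\rho)$ is not contained in $S$, and that EB holds on $X$ with constant $\omega$. Let $\nu=\min\{d,\lfloor\kappa^2\rfloor\}$.
\begin{enumerate}[(i)]
\item From every point of $X\setminus S$, CRM halves the distance to $S$ in at most
\[
\min\{\Gamma_\kappa\ln^\nu(6/\omega),\ 4\kappa/\omega\}\quad\text{iterations}.
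\]
\item If $\omega$ is the largest constant for which EB holds on $X$, then from some point of $X$ MAP needs at least $1/(5\omega^2)$ iterations to do so.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $\eps=\omega D_0/2$ in Theorem~\ref{t:main}. For (ii), apply Proposition~\ref{p:map} to a point $z^0\in X\setminus S$ with $f(z^0)^2\le\frac54\omega^2\dist^2(z^0,S)$.
\end{proof}

Small values of $\omega$ occur together with moderate values of $\kappa$ whenever the product space is used with many sets.

\begin{corollary}\label{c:prod}
Let $K_1,\dots,K_m\subset\re^n$ be closed convex sets containing a common ball of $\re^n$ with center $\bar x$ and radius $\rho$. Let $\kappa\ge1$ and $\nu=\min\{n,\lfloor\kappa^2\rfloor\}$. From every $x$ with $\norm{x-\bar x}\le\kappa\rho$, iteration \eqref{e:pierra} halves the distance to $\bigcap_iK_i$ in at most
\[
\min\{\Gamma_\kappa\ln^\nu(6\kappa\sqrt m),\ 4\kappa^2\sqrt m\}
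\]
steps. Cimmino's method needs at least $m/4$ steps from every point that lies outside exactly one of the sets.
\end{corollary}
\begin{proof}
The map $x\mapsto(x,\dots,x)$ multiplies distances by $\sqrt m$, and $f(x,\dots,x)^2=\sum_i\dist^2(x,K_i)$. Let $t:=\max_i\dist(x,K_i)>0$. The point $(\rho x+t\bar x)/(\rho+t)$ is a convex combination of $P_{K_i}(x)$ and $\bar x+(\rho/t)(x-P_{K_i}(x))$, so it belongs to every $K_i$. Hence $\dist(x,\bigcap_iK_i)\le\kappa t$, and Corollary~\ref{c:EB}(i) applies with $\omega=1/(\kappa\sqrt m)$. If $x$ lies outside only one set, then $f(x,\dots,x)\le\dist(x,\bigcap_iK_i)$, and Proposition~\ref{p:map} gives the last claim.
\end{proof}

Theorem~\ref{t:main} also applies to tangential problems, where EB fails and MAP can be sublinear \cite[Section 4]{ABBIS}. Part (ii) below allows $S$ to be a single point and the contact to be arbitrarily flat.

\begin{corollary}\label{c:noEB}
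\begin{enumerate}[(i)]
\item Assume IB and that $K$ is semialgebraic. Then $\norm{x^k-x^*}=O(\exp(-ck^{1/\nu}))$ for some $c>0$, with $\nu=\min\{d,\lfloor\kappa^2\rfloor\}$.
\item Instead of IB, assume that for some $\chi\geq 1$ each set $S_t:=\{x\in U\mid f(x)\le t\}$ with $0<t\le f_0$ is bounded and contains a ball of radius $\diam(S_t)/\chi$. Then $N(\eps)\le\Gamma_{4\chi}(2L)^{\nu+1}$, with $\eps$ and $L$ as in Theorem~\ref{t:main} and $\nu=\min\{d,\lfloor16\chi^2\rfloor\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) By the \L ojasiewicz inequality, there are $H,\alpha>0$ with $\dist(x,S)\le Hf(x)^\alpha$ on $B(\bar x,\kappa\rho)$. For $k\ge\Gamma_\kappa$, take $\eps=D_0\exp(1-(k/\Gamma_\kappa)^{1/\nu})$. Then $N(\eps)\le k$, so $\norm{x^k-x^*}\le2D_k\le2D_{N(\eps)}\le2H\eps^\alpha$.

(ii) Suppose that $f_k=t\in(\eps,f_0]$, and fix $s\in S$. By convexity, $S_{t/4}\supset\frac34s+\frac14S_t$. So $S_{t/4}$ contains a ball of radius $\diam(S_t)/(4\chi)$, whose center is within $\diam(S_t)$ of $x^k$. By the last statement of Theorem~\ref{t:main}, an iterate with residual at most $t/2$ appears within $\Gamma_{4\chi}(2L)^\nu$ further steps. At most $2L$ such rounds are needed.
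\end{proof}

The proof of Theorem~\ref{t:main} uses nothing about CRM beyond the step formula and the inequalities of Proposition~\ref{p:basic}. The theorem therefore holds for Polyak's subgradient method applied to any $1$-Lipschitz convex function with minimum value $0$ on a Hilbert space. There is no conflict with the lower bounds of \cite{Wang} for subgradient methods under error bounds, whose hard instances have a unique minimizer.

\section{Asymptotic constants and superlinear convergence under Slater's condition}\label{s:local}

Throughout this section $U\cap\inte K\ne\emptyset$, and the CRM sequence does not terminate. Then IB holds for some $\kappa$, and EB holds on a neighborhood of $x^*$ in $U$ with some constant $\omega$. Let
\[
\cN:=\{u\in U\mid\scal{u}{y-x^*}\le0\ \text{for all }y\in S\}
\]
be the normal cone of $S$ at $x^*$. By \eqref{e:key} with $y\in S$, every cluster point of $(a^k)$ is a unit vector of $\cN$.

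\begin{definition}
We denote by $\nu^-$ the largest number of nonzero vectors of $\cN$ with pairwise negative inner products, and by $\nu^+$ the largest number with pairwise nonpositive inner products.
\end{definition}

Every unit vector $u\in\cN$ satisfies $\scal{u}{x^*-\bar x}\ge\rho$. Lemma~\ref{l:obtuse} with $\sigma=0$ then gives $1\le\nu^-\le\nu^+\le\min\{\dim\cN,\kappa^2\}$. The two numbers are equal unless every family attaining $\nu^+$ contains an exact right angle.

\begin{theorem}\label{t:rate}
There is $c>0$, depending only on the cone $\cN$, such that
\[
\limsup_{k\to\infty}\norm{x^k-x^*}^{1/k}\le\exp\Bigl(-\frac{c}{\ln^{\nu^+-1}(6/\omega)}\Bigr).
\]
\end{theorem}
\begin{proof}
Write $\nu=\nu^+$ and $\lambda=\ln(6/\omega)$. The convex hull $A$ of the unit vectors of $\cN$ is a compact subset of $\cN\setminus\{0\}$. By compactness, there is $\sigma\in(0,1]$, depending only on $\cN$, such that every $\sigma$-family in the convex set $A+B(0,\sigma)$ has at most $\nu$ entries. Choose $p$ so that $a^k\in A+B(0,\sigma)$ and $f_k\ge\omega D_k$ for all $k\ge p$.

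Fix $q>p$ and let $\tau:=\ln(D_p/D_q)$. Lemma~\ref{l:split}, with $\eps=\omega D_q/2$ and $L=\lambda+\tau$, partitions $\{p,\dots,q-1\}$ into at most $30\sigma^{-2}(\lambda+\tau)$ blocks $J$. Cut the sets $J^\circ$ further wherever $\lfloor\log_2(D_p/D_k)\rfloor$ changes. There are at most $2\tau$ such cuts, so we obtain at most $32\sigma^{-2}(\lambda+\tau)$ nonempty pieces.

Let $I$ be a piece, with first index $i$. On $I$ we have $f_k>\omega D_i/2$, so Proposition~\ref{p:count} applies with $L=\lambda$. Any $\sigma$-family in $A(I)$ can be extended by the vector $b$ attached to the block $J\supset I$, so it has at most $\nu-1$ entries. Thus $|I|\le2(30\sigma^{-2}\lambda)^{\nu-1}$; if $\nu=1$, there are no pieces at all. Counting also the first indices of the blocks $J$, we find $c>0$, depending only on $\sigma$ and $\nu$, with
\[
c\,(q-p)\le(\lambda+\tau)\lambda^{\nu-1}.
\]
Therefore $\norm{x^q-x^*}\le2D_q\le2D_p\exp\bigl(\lambda-c(q-p)/\lambda^{\nu-1}\bigr)$. Take $q$th roots and let $q\to\infty$.
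\end{proof}

We now prove the positive part of the conjecture in \cite{ABBIS}. When $\cN$ is a ray, as happens at smooth boundary points, the result is the counterpart for CRM of those in \cite{BBIS,BCquad}. The point here is that corners are allowed.

\begin{theorem}\label{t:super}
Suppose that $\nu^-=1$, that is, $\scal uv\ge0$ for all $u,v\in\cN$. Then
\[
\lim_{k\to\infty}\frac{\norm{x^{k+\nu^+}-x^*}}{\norm{x^k-x^*}}=0.
\]
In particular, CRM converges R-superlinearly, and Q-superlinearly if $\nu^+=1$.
\end{theorem}
\begin{proof}
Put $\nu=\nu^+$, $v^k:=x^k-x^*$ and $r_k:=\norm{v^k}$. The sequence $(r_k)$ is nonincreasing. From EB, \eqref{e:basic}, and \eqref{e:length} restarted at $x^k$ with $\eps\to0$, we get for large $k$
\begin{equation}\label{e:local}
\delta_k\ge\frac{\omega r_k}2,\qquad\frac{\delta_k}{f_k}\le\frac1\omega,\qquad\sum_{j\ge k}\delta_j\le2\kappa r_k.
\end{equation}
The function $f$ is convex and Lipschitz on a finite-dimensional space, so $f(x^*+v)=f'(x^*;v)+o(\norm v)$, where the directional derivative $f'(x^*;\cdot)$ is positively homogeneous. Use \eqref{e:key} with $y=x^*+2v^k$, for which $y-x^{k+1}=v^{k+1}+2\delta_ka^k$. Since $v^{k+1}=\sum_{j>k}\delta_ja^j$, we obtain
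\begin{equation}\label{e:semi}
\sum_{j>k}\delta_j\scal{a^k}{a^j}=\scal{a^k}{v^{k+1}}\le\frac{\delta_k}{f_k}\bigl[f(x^*+2v^k)-2f(x^*+v^k)\bigr]=o(r_k).
\end{equation}
The cluster points of $(a^k)$ lie in $\cN$ and $\nu^-=1$, so $\inf_{j>k}\scal{a^k}{a^j}\ge-o(1)$. By \eqref{e:local}, the negative terms of the sum in \eqref{e:semi} add up to $o(r_k)$. It follows that
\begin{equation}\label{e:each}
\sup_{j>k}\delta_j\scal{a^k}{a^j}\le o(r_k).
\end{equation}

Suppose that $r_{k+\nu}\ge tr_k$ for some $t>0$ and infinitely many $k$. For these $k$, once large, and for $0\le i<j\le\nu$, \eqref{e:local} gives $\delta_{k+j}\ge\omega t\,r_{k+i}/2$. Then \eqref{e:each} yields $\scal{a^{k+i}}{a^{k+j}}\le o(1)$. Along a subsequence, $a^k,\dots,a^{k+\nu}$ converge to $\nu+1$ unit vectors of $\cN$ with pairwise nonpositive inner products. This contradicts the definition of $\nu^+$.
\end{proof}

\section{A family of examples for which the bounds are attained}\label{s:examples}

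We now show that pairwise obtuse normals do slow CRM down, whatever the rest of the solution set looks like. We identify $\re^d$ with $U=\re^d\times\{0\}\subset\re^{d+1}$.

\begin{theorem}\label{t:lower}
Let $S\subset\re^d$ be closed and convex with nonempty interior, and let $0\in S$. Suppose that the normal cone $\cN$ of $S$ at $0$ contains $\nu\ge2$ vectors with pairwise negative inner products. Then there are a unit vector $e_1$ and a constant $c_1>0$ with the following property. For every sufficiently small $\omega>0$ there is a closed convex set $K\subset\re^{d+1}$ such that
\begin{enumerate}[(i)]
\item $K\cap U=S$, $U\cap\inte K\neq\emptyset$, and EB holds on $U$ with constant $\omega$;
\item the CRM sequence started at any positive multiple $x^0$ of $e_1$ converges to $0$, and
\[
\norm{x^k}\ge\norm{x^0}\exp\Bigl(-c_1-\frac{c_1k}{\ln^{\nu-1}(1/\omega)}\Bigr)\qquad\text{for all }k.
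\]
\end{enumerate}
\end{theorem}

We first describe a sequence of projections onto hyperplanes, arranged in $\nu-1$ nested loops of length about $M\approx\log(1/\omega)$. We then build an epigraph on which CRM follows this sequence exactly.

\begin{proof}
Let $M$ be a large integer. The constants implicit in $O(\cdot)$ and $\asymp$ depend only on the vectors and the angle fixed in Step 1, and not on $M$ or on the number $Q$ of Step 2.

\medskip\noindent\emph{Step 1: the moves.}
Let $u_1,\dots,u_\nu\in\cN$ be unit vectors with pairwise negative inner products. Since $S$ has interior points, they are linearly independent by Lemma~\ref{l:obtuse}. After tilting $u_\nu$ slightly towards $u_{\nu-1}$, we may assume that $\cN$ contains all vectors of $\spa\{u_{\nu-1},u_\nu\}$ close to $u_\nu$. The Gram--Schmidt process, run from $u_\nu$ down to $u_1$, gives orthonormal vectors $e_1,\dots,e_\nu$ with
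\[
u_i=\gamma_ie_i-\sum_{l>i}c_{il}e_l,\qquad\gamma_i>0.
\]
For $i<l$ we have $\gamma_lc_{il}=\sum_{t>l}c_{it}c_{lt}-\scal{u_i}{u_l}$, so downward induction on $l$ shows that all $c_{il}$ are positive. All points of our sequence will lie in $\spa\{e_1,\dots,e_\nu\}$, and $x_l$ stands for $\scal x{e_l}$. By the \emph{angle} and the \emph{modulus} of $x$ we mean the polar coordinates of $(x_{\nu-1},x_\nu)$.

For $i<\nu$, let $\Pi_i$ be the projection onto $u_i^\perp$. The coordinates $i,\dots,\nu$ of
\[
\Pi_ie_i=(1-\gamma_i^2)e_i+\gamma_i\sum_{l>i}c_{il}e_l
\]
are positive, so its angle lies in $(0,\pi/2)$. Fix $\phi>0$ smaller than all these angles, and so small that $\cos\psi\,e_\nu-\sin\psi\,e_{\nu-1}\in\cN$ for $0\le\psi\le\phi$. Put
\[
\phi_j:=2^{-j}\phi\quad(1\le j<M),\qquad\phi_M:=0,\qquad w_j:=\cos\phi_j\,e_\nu-\sin\phi_j\,e_{\nu-1}.
\]
For $i<\nu$, \emph{move $i$} consists of $M+1$ steps: the projections onto $u_i^\perp,w_1^\perp,\dots,w_M^\perp$, in this order.

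The last $M$ steps affect only $(x_{\nu-1},x_\nu)$. Starting from an angle $\psi\in(\phi,\pi/2)$, they pass through the angles $\phi_1,\dots,\phi_M=0$. They multiply the modulus by a product of cosines of positive angles with sum $\psi$, hence by at least $\cos\psi$. So they do not decrease $x_{\nu-1}$ overall.

The whole move is a linear map $A_i$ of norm at most $1$. It fixes $e_1,\dots,e_{i-1}$ and maps $\spa\{e_i,\dots,e_\nu\}$ into $\spa\{e_i,\dots,e_{\nu-1}\}$. By the above, and because $\norm{\Pi_ie_i}<1$, there is $\zeta>0$ independent of $M$ such that
\[
A_ie_i=\sum_{l=i}^{\nu-1}\zeta_{il}e_l,\qquad\zeta\le\zeta_{il}\le1-\zeta.
\]

\medskip\noindent\emph{Step 2: the order of the moves.}
Let $Q\in[2^M,2^{M+1}]$, and define the \emph{scores} $s_i(x):=Q^i\gamma_ix_i$ for $i<\nu$. Starting at $x^0$, perform repeatedly a move whose score is largest. The first move is move $1$. Suppose that move $i$ is chosen at a point $x\ne0$ with nonnegative coordinates and $x_\nu=0$. Then $x_l=O(x_i/Q)$ for $l>i$, so the result $x^+=A_ix$ satisfies
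\begin{equation}\label{e:move}
x^+_l=x_l\quad(l<i),\qquad x^+_l=\zeta_{il}\,x_i\bigl(1+O(1/Q)\bigr)\quad(i\le l<\nu),\qquad x_\nu^+=0.
\end{equation}
By induction, this holds for every move.

Fix $l$ with $2\le l<\nu$. An \emph{$l$-stretch} is a maximal run of moves with indices at least $l$ following a move $i<l$. Let $x$ be the point at which that move $i$ started. During the stretch, the scores $s_1,\dots,s_{l-1}$ do not change. By \eqref{e:move} and the maximality of $s_i(x)$, their maximum $s^*$ satisfies $s^*\asymp Q^{l-1}x_i$. The score $s_l$ starts at a value $\asymp Q^lx_i\asymp Qs^*$. It changes only in the moves $l$, each of which multiplies it by a factor in $[\zeta/2,1-\zeta/2]$. A move $l$ requires $s_l\ge s^*$, and the stretch can end only when $s_l\le s^*$. So an $l$-stretch contains $O(M)$ moves $l$, and $\asymp M$ of them if it is finite. Downward induction on $l$ shows that all stretches are finite.

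A \emph{cycle} consists of a move $1$ and all later moves before the next move $1$. Each move with index below $l$ is followed by an $l$-stretch. By induction on $l$, a cycle thus contains $\asymp M^{l-1}$ moves with index at most $l$. Altogether,
\begin{equation}\label{e:cycle}
\text{each cycle has }\asymp M^{\nu-2}\text{ moves and }\asymp M^{\nu-1}\text{ steps.}
\end{equation}
(For $\nu=2$ a cycle is a single move.) Over a cycle, $x_1$ is multiplied by a factor in $[\zeta/2,1-\zeta/2]$. At the start of a cycle $\norm x\asymp x_1$, and no step increases the norm. Let $x^k$ be the point reached after $k$ steps. We conclude that $x^k\to0$ and
\begin{equation}\label{e:slow}
\norm{x^k}\ge\norm{x^0}\,(\zeta/2)^{1+O(k/M^{\nu-1})}.
\end{equation}

\medskip\noindent\emph{Step 3: avoiding ties.}
Put $\beta:=2^{-M/2}$. We choose $Q$ so that, at the start of every move, all scores but the largest are at most $1-2\beta$ times the largest. At $x^0$ this is clear.

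By \eqref{e:cycle}, there is an integer $\Lambda=O(M^{\nu-2})$, independent of $Q$, that bounds the number of moves in a cycle. Let $Z$ be the set of products of at most $\Lambda$ of the numbers $\zeta_{il}$, with repetitions allowed. It does not depend on $Q$, and $|Z|\le(\Lambda+1)^{\nu^2}$. If a cycle starts with $x_1=t$, then by \eqref{e:move}, after each of its moves, every $x_l$ with $l<\nu$ has the form $t\,\xi\,(1+O(\Lambda/Q))$ with $\xi\in Z$. Hence, for $i<l<\nu$,
\[
\ln\frac{s_l}{s_i}=(l-i)\ln Q+\ln\frac{\gamma_l\xi}{\gamma_i\xi'}+o(\beta)\qquad\text{for some }\xi,\xi'\in Z.
\]
For each choice of $(i,l,\xi,\xi')$, the sum of the first two terms on the right lies in $[-3\beta,3\beta]$ only if $\ln Q$ belongs to a certain interval of length at most $6\beta$. The number of choices is polynomial in $M$, while $\ln Q$ ranges over an interval of length $\ln2$. For large $M$, some $Q$ avoids all these intervals, and this $Q$ has the required property.

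\medskip\noindent\emph{Step 4: a convex function that selects the steps.}
Let $h_S$ be the signed distance to $S$, equal to $\dist(\cdot,S)$ outside $S$ and to $-\dist(\cdot,\re^d\setminus S)$ on $S$. It is convex and $1$-Lipschitz, and $h_S(x)\le\norm x$. Define $h$ as the maximum of the \emph{pieces}
\[
Q^i\scal{u_i}{x}\quad(i<\nu),\qquad Q^{\nu+3}4^{-j}\scal{w_j}{x}\quad(1\le j\le M),\qquad h_S(x).
\]
We claim that, before each step, the piece onto whose kernel we project has a value $v>0$, and every other piece is at most $(1-\beta)v$.

Suppose that move $i$ starts at $x$, and let $s=s_i(x)$. Then $Q^i\scal{u_i}{x}=s(1-O(1/Q))$. For $l\ne i$ we have $Q^l\scal{u_l}{x}\le s_l(x)\le(1-2\beta)s$. Moreover, $\scal{w_j}{x}\le0$ for all $j$, and $\norm x=O(s/Q)$. Since $1/Q=o(\beta)$, the claim holds for the first step of the move.

Let $y$ be the point reached in the same move just before the projection onto $w_j^\perp$. Its coordinates are nonnegative, with $y_l=x_l$ for $l<i$ and $y_l=O(x_i)$ for $l\ge i$. So the pieces $Q^l\scal{u_l}{y}$ and $h_S(y)$ are at most $O(Q^{\nu-1}x_i)$. The modulus $r$ of $y$ satisfies $r\asymp x_i$. Its angle $\psi$ equals $\phi_{j-1}$ if $j\ge2$ and lies in $(\phi,\pi/2)$ if $j=1$. In either case $\psi-\phi_j\ge\psi/2\ge2^{-M}\phi$. Now $\scal{w_t}{y}=r\sin(\psi-\phi_t)$. This is nonpositive for $t<j$, and for $t>j$ it is at most $r\sin\psi\le2r\sin(\psi-\phi_j)$. So every piece with a vector $w_t$, $t\ne j$, is at most half of the piece with $w_j$. The latter is at least a constant times $Q^{\nu+3}8^{-M}x_i\ge Q^\nu x_i$. This proves the claim for large $M$.

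\medskip\noindent\emph{Step 5: the set $K$.}
All pieces are $G$-Lipschitz with $G:=Q^{\nu+3}$. Put $\mu:=\beta/G$ and $K:=\epi(\mu h)$. The linear pieces come from nonzero vectors of $\cN$, so $h\le0$ on $S$ and $h<0$ on its interior. Outside $S$ we have $h\ge\dist(\cdot,S)$. Thus $K\cap U=S$, and Slater's condition holds. The function $(x,t)\mapsto\mu h(x)-t$ is $2$-Lipschitz and nonpositive on $K$, so $f\ge(\mu/2)\dist(\cdot,S)$ on $U$.

Let $x$ be a point of our sequence, and let $\scal g\cdot$ be its dominant piece, with value $v$. The projection of $(x,0)$ onto the halfspace $H:=\{(y,t)\mid t\ge\mu\scal gy\}\supset K$ is $(y,\mu\scal gy)$, where
\[
y=x-\frac{\mu^2v}{1+\mu^2\norm g^2}\,g.
\]
From $x$ to $y$, each piece changes by at most $\mu^2G^2v=\beta^2v\le\beta v/2$. By Step 4, $h(y)=\scal gy$. The projection onto $H$ therefore lies in $K$, and so it equals $P_K(x,0)$. By Proposition~\ref{p:known}, $C(x)$ is the projection of $x$ onto the trace in $U$ of the boundary of $H$, which is $g^\perp$. Hence CRM generates exactly the sequence of Step 2.

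Finally, $\mu/2\ge2^{-c_2M}$ for a constant $c_2$. Given a small $\omega$, take $M=\lfloor\log_2(1/\omega)/c_2\rfloor$. Then (i) holds, and \eqref{e:slow} gives (ii).
\end{proof}

Combining this construction with Section~\ref{s:local}, we obtain the answer to the conjecture of \cite{ABBIS}. Given $S\subset\re^d$, call a closed convex set $K\subset\re^n$, $n\ge d$, \emph{admissible} if $K\cap U=S$ and $U\cap\inte K\ne\emptyset$, where $U=\re^d\times\{0\}$.

\begin{corollary}\label{c:conj}
Let $S\subset\re^d$ be closed and convex with nonempty interior.
\begin{enumerate}[(i)]
\item CRM terminates or converges R-superlinearly for every admissible $K$ and every $x^0\in U$ if and only if there is no point at which $S$ has two normals with a negative inner product.
\item Suppose that $\nu^-=\nu^+=\nu\ge2$ at a point $x^*\in S$. Consider all CRM sequences converging to $x^*$, for all admissible $K$ that satisfy EB on $U$ with constant $\omega$. The supremum of their asymptotic constants is
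\[
1-\Theta\bigl(\ln^{1-\nu}(1/\omega)\bigr)\qquad\text{as }\omega\to0.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from Theorem~\ref{t:super} and from Theorem~\ref{t:lower} with $\nu=2$. Part (ii) follows from Theorems~\ref{t:rate} and~\ref{t:lower}.
\end{proof}

The same examples show that the global estimate has the right exponent.

\begin{corollary}\label{c:sharp}
Let $d\ge1$, and let $\kappa>1$ be such that $\kappa^2$ is not an integer. Then the exponent $\nu=\min\{d,\lfloor\kappa^2\rfloor\}$ in Theorem~\ref{t:main} cannot be lowered.
\end{corollary}
\begin{proof}
Suppose first that $\nu\ge2$. For small $t>0$, choose unit vectors $u_1,\dots,u_\nu\in\re^d$ with pairwise inner products $-t$, and let $S=\{x\mid\scal{u_i}{x}\le0\text{ for all }i\}$. Put $\bar x=-\sum_iu_i$ and $\rho=1-(\nu-1)t$. Then $B(\bar x,\rho)\subset S$, and $\norm{\bar x}^2/\rho^2=\nu/\rho<\kappa^2$ if $t$ is small enough. Hence IB holds with the given $\kappa$ when $x^0$ is a small positive multiple of $e_1$. Take $K$ from Theorem~\ref{t:lower} and $\eps=\omega^2D_0$, so that $L=1+2\ln(1/\omega)$. We have $f_k\ge\omega D_k\ge\omega\norm{x^k}/2$ and $D_0\le\norm{x^0}$. So $f_k\le\eps$ forces $\norm{x^k}\le2\omega\norm{x^0}$, and Theorem~\ref{t:lower}(ii) gives $N(\eps)=\Omega(L^\nu)$ as $\omega\to0$.

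If $\nu=1$, let $K$ be the epigraph of $x\mapsto\max\{x_1,0\}^2$, and start with $x_1>0$. Here $S$ is a halfspace, so IB holds for every $\kappa>1$. CRM maps the first coordinate $t+2t^3$, where $t>0$, to $t/2$. So $D_{k+1}/D_k\to1/2$, while $f_k\asymp D_k^2$. Hence $N(\eps)=\Omega(L)$.
\end{proof}

Two questions remain open. First, when $2\le\nu^-<\nu^+$, our results only place the exponent of the logarithm in the worst asymptotic constant between $\nu^--1$ and $\nu^+-1$. Second, the polylogarithmic bound of Corollary~\ref{c:EB} improves on $4\kappa/\omega$ only when $1/\omega$ is large in terms of $\kappa$. We do not know the sharp estimate when the two grow together.

\end{document}
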